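# RECOVERING AN UNKNOWN NETWORK BY MAXIMIZING THE ENDOGENOUS SOCIAL EFFECT

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask what sign and row-sum restrictions reveal about an unobserved network when endogenous and exogenous social effects have different weights and there is no outside instrument. The true structure is found at the top of the identified set. The largest endogenous effect compatible with the reduced form is at most $1/(1-\omega)$ times the true one, where $\omega<1$ measures how much the peer group of any one agent overlaps with the others. A linear program without a penalty computes this bound. We characterize when it returns the network exactly, and show that it does so for broad classes of sparse networks. For directed random networks with link probability $p$ there is a sharp threshold $p_*=0.392\ldots$. Below it every weight is recovered, and above it the true structure is no longer maximal. A sample version gives confidence bounds and rates of convergence when agents far outnumber time periods. In contrast, the penalized estimator of Gautier (2015) can converge to a zero endogenous effect on networks that the program recovers.

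*Keywords:* peer effects, unknown networks, sign restrictions, partial identification, linear programming, phase transition.

## 1. Introduction

A population of $N$ agents is followed for $T$ periods. The vectors $y_t$ of outcomes and $z_t$ of characteristics satisfy

$$y_t=\alpha+By_t+(\eta I+G)z_t+\epsilon_t,\qquad \mathbb E[\epsilon_t\mid z_1,\dots,z_T]=0. \tag{1.1}$$

The vector $\alpha$ contains fixed effects, the variance of $z_t$ is nonsingular, and errors may be correlated across agents. The matrices $B$ and $G$ of endogenous and exogenous effects are unknown. We call $(B,G,\eta)$ *admissible* if

$$B,G\ge0,\quad B_{ii}=G_{ii}=0,\quad B\mathbf 1=\beta\mathbf 1,\quad G\mathbf 1=\gamma\mathbf 1,\quad \beta<1,\quad \eta\ge0 \tag{1.2}$$

for some scalars $\beta$ and $\gamma$. The true structure is admissible, with $\eta>0$ and $\beta+\gamma>0$. This is the model of Gautier (2015) in the stable case with nonnegative effects, written without controls. That paper also requires that

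$$B\text{ and }G\text{ have the same zeros}, \tag{1.3}$$

which we use only where stated. The two matrices need not be proportional.

Gautier (2015) bases identification on sparsity, which can overidentify the equation of an agent whose peers are fewer than half of the population. Exploiting this directly requires a search over supports. The paper notes that the sign and row-sum restrictions might help, but leaves them out of the identification analysis. We ask where these restrictions place the true structure among all those that fit the data.

They do not give point identification. For example, when all agents are exchangeable, the reduced form is itself an admissible structure with $B=0$. They do, however, locate the truth at one end of the identified set. Overstating the endogenous effect overstates the influence of distant agents, and only a negative exogenous effect could offset this.

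We prove four results.

1. The largest admissible value of $\beta$ is close to the true one as soon as a single peer group overlaps little with the others (Theorem 3.1). No rank condition is needed.
2. Maximizing the endogenous effect returns $(B,G,\eta)$ exactly when overlaps are small relative to the strength of the instruments (Theorem 4.1). We verify this from the graph for locally tree-like networks with arbitrary small weights.
3. Sparsity is not needed. In a directed random network the program is exact if the link probability is below
$$p_*=\frac{\Phi(\vartheta)}{1+\Phi(\vartheta)}=0.392\ldots,\qquad\text{where }\vartheta=\varphi(\vartheta), \tag{1.4}$$
and fails above it (Theorem 4.2). Here $\varphi$ and $\Phi$ are the standard normal density and distribution function.
4. A single linear program gives an upper confidence bound for $\beta$ on every network. It estimates each row of $B$ at rate $s^2\sqrt{\log N/T}$ on the tree-like networks above, where $s$ is the largest degree (Theorem 5.1).

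The closest work on identification is Rose (2018), who uses sparsity and rank conditions on submatrices of the reduced form. That paper and Gautier (2015) use the STIV estimator or a variant of it (see Gautier, Rose and Tsybakov (2018)). Its error bounds are informative when certain sensitivities are positive, and Proposition 4.2 shows that the variant can be inconsistent on very simple networks. Bramoullé, Djebbari and Fortin (2009) take the network as known, and Blume et al. (2015) use partial knowledge of it. De Paula, Rasul and Souza (2025) obtain global identification without sparsity when $B$ and $G$ are proportional, and estimate by nonconvex penalized GMM. Juodis, Kapetanios and Sarafidis (2026) obtain exact recovery by sequential screening, assuming that true links dominate their proxies. To our knowledge, no convex program was known to recover (1.1) under conditions on the network alone, when the matrices are not proportional and there is no known excluded instrument.

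Several ideas come from other fields. After normalization, program (3.1) below is the multi-sample mixture proportion of Blanchard and Scott (2014) and Katz-Samuels, Blanchard and Scott (2019). Their recovery theorem assumes joint irreducibility, which in (1.1) forces $G=0$. Our objective amounts to penalizing only the direct effects of the instruments, as Kang et al. (2016) do with one endogenous regressor. The power of nonnegativity in ordinary linear systems is known from Donoho and Tanner (2005), Meinshausen (2013) and Slawski and Hein (2013). The proof of Theorem 4.2 combines Gordon's (1988) inequality with Lindeberg's method, in the manner of Korada and Montanari (2011) and Oymak and Tropp (2018).

## 2. Notations

We write $|\cdot|_p$ for entrywise norms and $\|\cdot\|$ for the spectral norm. For a matrix $M$, $M_i$ is its $i$th row, $M_{P,S}$ is a submatrix, and $M(k,S)=\sum_{l\in S}M_{kl}$. The letters $a,m,u,v,\Delta,\zeta$ denote row vectors, and $e_i$ is the $i$th row of $I$. We set $J=\mathbf 1\mathbf 1^\top$ and $H=I-J/N$.

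The data identify the reduced form $\Pi=(I-B)^{-1}(\eta I+G)$. It is nonnegative and its rows sum to $\pi=(\eta+\gamma)/(1-\beta)$. Define the stochastic matrices

$$W=\frac{\eta B+G}{\eta\beta+\gamma},\qquad R=(1-\beta)(I-B)^{-1}W .$$

Then $\Pi=\eta I+\tau R$, where $\tau=\pi-\eta>0$.

The peers of agent $i$ form the set $P_i=\{j:W_{ij}>0\}$, of size $s_i$. Let $\bar P_i=P_i\cup\{i\}$, and let $Q_i$ be its complement. An agent $k\in Q_i$ is a *private peer* of $j\in P_i$ if $j$ is the only member of $P_i$ who has $k$ as a peer. The *overlaps* at $i$ are

$$o_{ik}=W(k,\bar P_i)+B_{ki},\qquad \omega_i=\max_{k\ne i}o_{ik}.$$

For example, take equal weights on an undirected $d$-regular graph in which two agents have at most $l$ common peers. Then $\omega_i\le(l+2)/d$.

## 3. Identification under sign restrictions

Let $\mathcal Ident$ be the set of admissible structures $(B',G',\eta')$ with reduced form $\Pi$. Let $\beta^+$ be the supremum of their endogenous effects $\beta'$. Each of them satisfies $\Pi-B'\Pi=\eta'I+G'\ge0$. Hence $B'_i$ is feasible in the linear program

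$$\beta_i^+=\max\{u\mathbf 1:\ u\ge0,\ u_i=0,\ u\Pi\le\Pi_i\}, \tag{3.1}$$

and $\beta\le\beta^+\le\beta_i^+$ for every $i$.

**Definition 3.1.** *Agent $i$ is* recovered *if $B_i$ is the unique solution of (3.1).*

In this case $\eta$ and $G_i$ are read from $\Pi_i-B_i\Pi$. One recovered agent is enough to give $\beta=\min_k\beta_k^+$. If all agents are recovered, the true structure is the only element of $\mathcal Ident$ with $\beta'\ge\beta$. In particular, two distinct structures in which all agents are recovered cannot share a reduced form.

**Theorem 3.1.** *For every agent $i$ the following hold.*

*(i)* $\beta_i^+=\min\{(\Pi\lambda)_i:\ \lambda\ge0,\ (\Pi\lambda)_k\ge1\text{ for all }k\ne i\}$.

*(ii) If $\omega_i<1$, then*
$$\beta\le\beta^+\le\beta_i^+\le\frac{\beta}{1-\omega_i}.$$

*(iii) Agent $i$ is recovered if $\Pi_{P_i,Q_i}$ has rank $s_i$ and there is a vector $\lambda$ with*
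$$\lambda=0\text{ on }\bar P_i,\quad\lambda>0\text{ on }Q_i,\quad \Pi\lambda=1\text{ on }P_i,\quad\Pi\lambda>1\text{ on }Q_i. \tag{3.2}$$
*Under (1.3) these two conditions are also necessary.*

The vector $\lambda$ can be read as an intervention on $z$, with effect $\Pi\lambda$ on outcomes. A nonnegative intervention that raises everyone else's outcome by at least one must raise that of $i$ by at least $\beta$. Equality holds if it bypasses $i$ and her peers and moves each peer by exactly one.

The rank condition in (iii) is the classical one for equation $i$ with a known network. Condition (3.2) is therefore exactly what the program needs beyond identification with known peers. Part (ii) needs neither condition. It also shows that, when $\omega_i<1$, there is no endogenous effect if and only if $\beta_i^+=0$.

## 4. Exact recovery of the network

**4.1. Sparse networks.** For $S\subseteq Q_i$, let

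$$\kappa_i(S)=\min\{|aR_{P_i,S}|_1:\ |a|_1=1\}\le1 .$$

This measures the strength of $(z_k)_{k\in S}$ as instruments for the outcomes of the true peers of $i$. It involves only the true support.

**Theorem 4.1.** *Agent $i$ is recovered if, for some $S\subseteq Q_i$,*
$$\kappa_i(S)>0\quad\text{and}\quad4\pi\omega_i\le\eta\,\kappa_i(S). \tag{4.1}$$

The next result verifies (4.1) directly from the network.

**Corollary 4.1.** *Let $S$ be the set of agents in $Q_i$ who are peers of a peer of $i$, and let $\varepsilon=(1-\beta)\eta/(11\pi)$. Suppose that*

*(a) $W(k,\bar P_i)\le\varepsilon$ and $B(k,\bar P_i)\le\beta\varepsilon$ for all $k\ne i$;*

*(b) $W(k,S)\le\varepsilon$ for all $k\notin P_i$;*

*(c) each $j\in P_i$ puts $W$-weight at least $1-\varepsilon$ on her private peers.*

*Then $\kappa_i(S)\ge8(1-\beta)/11$ and (4.1) holds.*

These conditions hold at every agent of an undirected graph with no cycle of length at most six, for any weights with $B_{jk}\le\beta\varepsilon$ and $G_{jk}\le\gamma\varepsilon$. With proportional weights, degree three is enough however large the social multiplier.

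**Proposition 4.1.** *Let $B=\beta W$ and $G=\gamma W$ with $\beta>0$. Suppose that each $j\in P_i$ puts $W$-weight greater than $\beta o_{ij}$ on her private peers, and that $\gamma o_{ik}<\eta$ for all $k\in Q_i$. Then agent $i$ is recovered.*

*In particular, take the linear-in-means model on an undirected graph with no cycle of length three or four and with minimum degree $d\ge3$. All agents are recovered for every $\beta\in(0,1)$ and $\gamma<d\eta$.*

**4.2. A sharp threshold for random networks.** Let $A_{jk}$ be independent Bernoulli variables with mean $p$. Independently of them, let $(U_{jk},V_{jk})$ be i.i.d. pairs with an arbitrary fixed law on $(0,K]^2$. For $j\ne k$ set

$$B_{jk}=\beta\frac{A_{jk}U_{jk}}{\sum_{l\ne j}A_{jl}U_{jl}},\qquad G_{jk}=\gamma\frac{A_{jk}V_{jk}}{\sum_{l\ne j}A_{jl}V_{jl}}. \tag{4.2}$$

The event that a denominator vanishes is included in the exceptional events below. Constant $U$ and $V$ give the linear-in-means model on a directed Erdős–Rényi graph.

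**Theorem 4.2.** *Fix $\beta,p\in(0,1)$ and $\gamma,\eta>0$, and let $p_*$ be given by (1.4). With probability $1-O(1/N)$ the following hold.*

*(i) If $p<p_*$, all agents are recovered.*

*(ii) If $p>p_*$, then $\mathcal Ident$ contains a structure that satisfies (1.3) and has $\eta'=\eta$ and $\beta'>\beta$. In particular no agent is recovered.*

The threshold does not depend on $\beta$, $\gamma$, $\eta$ or the law of the weights. By (ii), adding (1.3) and the cross-equation restrictions to the program cannot raise it. It should be compared with the value $1/2$, beyond which an equation fails the order condition even when the network is known.

The number $p_*$ also solves
$$\min_t\{p(1+t^2)+(1-p)\mathbb E(Z-t)_+^2\}=1-p,$$
with $Z$ standard normal. This is the Donoho–Tanner weak threshold for a nonnegative vector with $pN$ nonzero entries among $N$, observed through $(1-p)N$ Gaussian equations. Thus the program gains one equation for each valid instrument, without being told which instruments are valid.

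**Remark 4.1.** Let $p$ vary with $N$, with $d=Np$ satisfying $d/\log N\to\infty$ and $d=o(\sqrt N)$, and let the weights lie in $[1/K,K]$. Then Corollary 4.1 applies to all agents with probability tending to one. Indeed, all degrees lie in $[d/2,2d]$ with such a probability. Each of (a)–(c) concerns the links from one agent to a set of size $O(d^2)$ that is independent of her links. Their number is binomial with mean $o(d)$. For fixed $\delta>0$ it exceeds $\delta d$ with probability at most $e^{-\delta d}$ for large $N$, and a union bound concludes. We do not treat degrees between this range and that of Theorem 4.2.

**4.3. Comparison with the N-STIV estimator.** The N-STIV estimator of Gautier (2015, Definition 4.1) minimizes

$$\sum_{i\ne j}\big(\hat\sigma_{y,j}^2B_{ij}'^2+r^2\hat\sigma_{z,j}^2G_{ij}'^2\big)^{1/2}+c\sigma ,$$

where $\hat\sigma_{y,j}$ and $\hat\sigma_{z,j}$ are sample standard deviations and $0<c<N/\sqrt2$. It imposes the sign and row-sum restrictions. It also requires that the mean squared residual $\widehat{\mathcal Q}$ be at most $\sigma^2$, and that the standardized sample moments be at most $r\sigma$. Here $r$ is a Gaussian multiplier quantile of level $1-\alpha_0$, of order $T^{-1/2}$. As $r$ vanishes the penalty falls on $B'$ alone, which pushes towards the wrong end of $\mathcal Ident$.

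**Proposition 4.2.** *Fix $N$ and $c$. Let $(B,G)$ be invariant under a transitive group of permutations of the agents, and let all $z_{it}$ and $\epsilon_{it}$ be independent standard normal variables. Without auxiliary instruments, the N-STIV estimator $\widetilde B$ satisfies, for every $\delta>0$,*
$$\liminf_{T\to\infty}\mathbb P(|\widetilde B|_1\le\delta)\ge1-\alpha_0 .$$

The Petersen graph with equal weights, $\beta>0$ and $0<\gamma<3\eta$ is an example. It satisfies the order condition, and (3.1) recovers it by Proposition 4.1. This does not contradict the theorems of Gautier (2015), whose bounds involve sensitivities that are allowed to vanish.

## 5. Estimation and confidence sets

**5.1. Estimator.** Let $\widehat\Pi$ and $\hat\pi$ be estimators, and consider the event
$$\mathcal G=\{|\widehat\Pi-\Pi|_\infty\le r,\ |\hat\pi-\pi|\le r\}.$$

For example, let $(y_t,z_t)$ be i.i.d. with $\mathrm{Var}(z_t)=I$, as in a randomized design. Suppose that $y_{it}$, $z_{it}$, $\mathbf 1^\top y_t/\sqrt N$ and $\mathbf 1^\top z_t/\sqrt N$, once centered, have subgaussian norms at most $K$. Take for $\widehat\Pi$ the sample covariance of $y_t$ and $z_t$, and set $\hat\pi=\mathbf 1^\top\widehat\Pi\mathbf 1/N$. If $T\ge\log(N/\alpha_0)$, Bernstein's inequality gives $\mathbb P(\mathcal G)\ge1-\alpha_0$ with $r=CK^2\sqrt{\log(N/\alpha_0)/T}$ and $C$ an absolute constant.

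**Definition 5.1.** *The estimator $(\widehat B,\widehat G,\hat\eta)$, with row sums $\hat\beta$ and $\hat\gamma$, is any maximizer of $\beta'$ subject to (1.2), with $\beta'\le1$ in place of $\beta'<1$, and to*
$$|(I-B')\widehat\Pi-\eta'I-G'|_\infty\le2r,\qquad|(1-\beta')\hat\pi-\eta'-\gamma'|\le r .$$

This is one linear program. The last constraint uses the common row sums to stop $N$ errors of size $r$ from adding up.

**5.2. Rates of convergence.**

**Theorem 5.1.** *On $\mathcal G$ the following hold.*

*(i)* $\beta\le\hat\beta$.

*(ii) For every $i$, $(1-\omega_i)\hat\beta\le\beta+(4s_i+6)r/\tau$.*

*(iii) If (4.1) holds for $i$ and $S$, then with $\delta_i=92\pi|S|r/(\eta\tau\kappa_i(S))$,*
$$\hat\beta-\beta\le|\widehat B_i-B_i|_1\le\delta_i,\qquad\max\{|\widehat G_i-G_i|_\infty,|\hat\eta-\eta|\}\le\pi\delta_i+4r .$$

Under Corollary 4.1, with fixed $(\beta,\gamma,\eta)$ and degrees at most $s$, one has $\delta_i=O(s^2r)$. Thresholding $\widehat B_i$ at $\delta_i$ returns the support of $B_i$ when its nonzero entries exceed $2\delta_i$. We do not claim that the dependence on $s$ is optimal.

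**5.3. Confidence sets.** By (i), $[0,\hat\beta]$ covers $\beta$ on $\mathcal G$ for every network. Suppose in addition that at least one agent, whose identity need not be known, has $s_i\le s$ and $\omega_i\le\omega$. Since $\Pi_{kk}\ge\eta$, the statistic $\hat\tau=\hat\pi-\min_k\widehat\Pi_{kk}-2r$ is at most $\tau$ on $\mathcal G$. Hence, on $\mathcal G$,

$$\beta\in\big[(1-\omega)\hat\beta-(4s+6)r/\hat\tau,\ \hat\beta\big],$$

where the lower end is replaced by zero if $\hat\tau\le0$. No sensitivity has to be computed.

## 6. Appendix

We drop the index $i$ from $P_i$, $Q_i$, $s_i$, $\omega_i$ and $\kappa_i(S)$.

**Lemma 6.1.** *Let $x=\Pi\mathbf 1_Q$. Then $\tau(1-\omega)\le x_j\le\tau$ on $P$, $x_k\ge\eta+\tau(1-\omega)$ on $Q$, and $x_i\le\beta\tau$.*

**Proof.** The vector $\rho=R\mathbf 1_{\bar P}\ge0$ satisfies $\rho=B\rho+(1-\beta)W\mathbf 1_{\bar P}$. Let $\rho^*=\max_{k\ne i}\rho_k$. The equation at $i$ gives $\rho_i\le\rho^*+1-\beta$. The equation at $k\ne i$ then gives
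$$\rho_k\le\beta\rho^*+(1-\beta)\big(B_{ki}+W(k,\bar P)\big).$$
Thus $\rho^*\le\omega$. The first two claims follow from $x=\eta\mathbf 1_Q+\tau(\mathbf 1-\rho)$. The last follows from $x_i=B_ix$. □

**Lemma 6.2.** *Let $r\ge0$, and let $u,v\ge0$ with $u_i=0$ and $u\mathbf 1\ge\beta$. Suppose that $\zeta=\Pi_i-u\Pi-v$ satisfies $|\zeta|_\infty\le4r$ and $|\zeta\mathbf 1|\le2r$. Then*
$$(1-\omega)u\mathbf 1\le\beta+(4s+6)r/\tau.$$
*Under (4.1), also $|u-B_i|_1\le92\pi|S|r/(\eta\tau\kappa)$.*

**Proof.** Set $r'=(4s+6)r$, so that $|\zeta\mathbf 1_Q|\le r'$. Summing the definition of $\zeta$ over $Q$ gives $|v_Q|_1\le x_i-ux+r'$. By Lemma 6.1, $\tau(1-\omega)u\mathbf 1\le ux\le\beta\tau+r'$, which is the first claim.

Let $\Delta=u-B_i$. Then $\Delta_Q\ge0$, $\Delta_i=0$ and $\Delta\mathbf 1\ge0$, so $x_i-ux=-\Delta x\le-\Delta(x-\tau\mathbf 1)$. Under (4.1), $\tau\omega\le\eta/4$, and Lemma 6.1 yields
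$$D:=|v_Q|_1+\tfrac\eta2|\Delta_Q|_1\le\tau\omega|\Delta_P|_1+r'. \tag{6.1}$$
We also have
$$v-(\eta e_i+G_i)=-\Delta\Pi-\zeta. \tag{6.2}$$
On $S$ this reads $\tau\Delta_PR_{P,S}=-v_S-\zeta_S-\Delta_Q\Pi_{Q,S}$. Therefore
$$\tau\kappa|\Delta_P|_1\le\frac{2\pi}\eta D+4|S|r\le\frac{\tau\kappa}2|\Delta_P|_1+\frac{2\pi}{\eta}r'+4|S|r .$$
Since $\kappa>0$, we have $|S|\ge s\ge1$ and so $r'\le10|S|r$. Hence $|\Delta_P|_1\le48\pi|S|r/(\eta\tau\kappa)$. Then (6.1) and (4.1) give $D\le22|S|r$, so $|\Delta_Q|_1\le44|S|r/\eta$. Add the two bounds and use $\tau\kappa\le\pi$. □

**Proof of Theorems 3.1 and 4.1.** Theorem 3.1(i) is linear programming duality. Theorem 3.1(ii) and Theorem 4.1 follow from Lemma 6.2 with $r=0$, $u$ a solution of (3.1) and $v=\Pi_i-u\Pi$.

For (iii), a vector $\lambda$ satisfying (3.2) is dual feasible, with value $B_i\Pi\lambda+(\eta e_i+G_i)\lambda=\beta$. So both $\lambda$ and $B_i$ are optimal. By complementary slackness, any solution $u$ has $u_Q=0$ and $(\Pi_i-u\Pi)_Q=0$. Thus $(u-B_i)_P\Pi_{P,Q}=0$, and the rank condition gives $u=B_i$.

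Conversely, let $B_i$ be the unique solution and assume (1.3). Then $B_i$ has support $P$ and its slack vector $\eta e_i+G_i$ has support $\bar P$. A strictly complementary pair of solutions exists (Goldman and Tucker (1956)), and its dual member satisfies (3.2). If $a\Pi_{P,Q}=0$ with $a\ne0$, both $B_i+\delta a$ and $B_i-\delta a$ are feasible for small $\delta$. This contradicts uniqueness. □

**Proof of Theorem 5.1.** On $\mathcal G$ the true structure is feasible, which gives (i). Take $u=\widehat B_i$ and $v=\hat\eta e_i+\widehat G_i$. The rows of $I-\widehat B$ have $\ell_1$ norm at most 2, so $|\zeta|_\infty\le4r$. Moreover $|\zeta\mathbf 1|=|(1-\hat\beta)\pi-\hat\eta-\hat\gamma|\le2r$. Apply Lemma 6.2 and (6.2). □

**Proof of Corollary 4.1.** By (a), $\omega\le2\varepsilon$. By (c), $|aW_{P,S}|_1\ge(1-\varepsilon)|a|_1$. If $\beta>0$, set $M=B/\beta$, so that $R=(1-\beta)\sum_{n\ge0}\beta^nM^nW$. For $j\in P$ and $n\ge1$, conditions (a) and (b) give in turn
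$$M^{n-1}(j,\{i\})\le\varepsilon,\qquad M^n(j,P)\le2\varepsilon,\qquad(M^nW)(j,S)\le3\varepsilon.$$
Hence, including the case $\beta=0$,
$$\kappa\ge(1-\beta)(1-\varepsilon)-3\beta\varepsilon\ge1-\beta-3\varepsilon\ge\tfrac8{11}(1-\beta)\ge4\pi\omega/\eta .\qquad\square$$

**Proof of Proposition 4.1.** Let $w_j>0$ be the weight that $j\in P$ puts on her private peers. For a vector $x$, set $\lambda=(I-\beta W)x/(\eta\beta+\gamma)$. Then
$$\Pi\lambda=\frac{\eta x+\gamma Wx}{\eta\beta+\gamma}.$$

Given $b\in\mathbb R^P$, take $x_j=\beta b_j$ on $P$ and $x_i=\beta\sum_jW_{ij}x_j$. Choose $x$ on the private peers so that $(Wx)_j=b_j$ on $P$. Then $\lambda=0$ on $\bar P$ and $\Pi\lambda=b$ on $P$. This proves the rank condition.

For $b=\mathbf 1$, one such choice is $x_k=1+(1-\beta)o_{ij}/w_j$ on the private peers of $j$, and $x_k=1$ on the rest of $Q$. All coordinates of $x$ are below $1/\beta$, and those in $Q$ are at least 1. So $\lambda>0$ on $Q$. For $k\in Q$ we have $(Wx)_k\ge1-(1-\beta)o_{ik}$, and $\gamma o_{ik}<\eta$ gives $(\Pi\lambda)_k>1$. Thus (3.2) holds.

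In the linear-in-means case, $w_j=1-1/s_j$ and $o_{ij}=(1+\beta)/s_j$ on $P$, while $o_{ik}\le1/d$ on $Q$. □

In what follows, $c$ and $C$ are positive constants that may change from line to line. They depend neither on $N$ nor on the accuracy $\varepsilon$. The next lemma is a universality statement of a known type, proved here for completeness.

**Lemma 6.3.** *Let $Y$ be an $n_1\times n_2$ matrix, with $n_1,n_2\le N$. Suppose that its entries are independent and uniformly bounded, with mean 0 and variance 1. For fixed $L$, let $\mathcal K\subseteq[-L,L]^{n_2}$ and $\mathcal K'\subseteq[-L,L]^{n_1}$ be deterministic compact convex sets. Let $h\in\mathbb R^{n_2}$ and $h'\in\mathbb R^{n_1}$ be independent standard Gaussian vectors. Suppose that, with probability tending to one, some $(g,x)\in\mathcal K\times\mathcal K'$ satisfies*
$$h^\top g>\big|\,|g|_2h'-\sqrt Nx\big|_2. \tag{6.3}$$
*Then for every fixed $\varepsilon>0$, with probability $1-O(N^{-2})$, some $(g,x)\in\mathcal K\times\mathcal K'$ satisfies $|Yg-\sqrt Nx|_2\le\varepsilon N$.*

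**Proof.** Write $\rho_j=Y_jg/\sqrt N-x_j$, and let $M_0$ be the minimum of $\sum_j\rho_j^2$ over $\mathcal K\times\mathcal K'$. For fixed $(g,x)$ we have $\mathbb E\rho_j^8\le C$. This remains true when some entries of $Y$ are replaced by Gaussian ones.

*Gaussian entries.* Set $\psi(w)=\max_{x\in\mathcal K'}(-\sqrt Nw^\top x)$. If $M_0>0$, separation of convex sets gives
$$\min_{|w|_2=1}\max_{g\in\mathcal K}\{w^\top Yg+\psi(w)\}<0.$$
We use Gordon's inequality for compact sets and continuous $\psi$ (Thrampoulidis, Oymak and Hassibi (2015), Theorem 3). It bounds the probability of this event by twice the probability that
$$\min_{|w|_2=1}\max_{g\in\mathcal K}\{h^\top g+|g|_2w^\top h'+\psi(w)\}\le0.$$
By (6.3) the latter tends to zero. Since $\mathbb EM_0^2\le CN^2$, we get $\mathbb EM_0=o(N)$.

Take a $1/N$-net of $\mathcal K\times\mathcal K'$ in the sup norm, with at most $e^{CN\log N}$ points, and let $M$ be the minimum over the net. Then $\sqrt M\le\sqrt{M_0}+\|Y\|/N+1$. So $\mathbb EM=o(N)$ for Gaussian entries.

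*Replacement.* Let $\theta=N^{1/6}$ and $F=-\theta^{-1}\log\sum\exp(-\theta\sum_j\rho_j^2)$, where the outer sum is over the net. Then $|F-M|\le CN^{5/6}\log N$. Let $\langle\cdot\rangle$ be the average with weights proportional to the terms of this sum. Let $\langle\cdot\rangle_j$ be the same average with $\rho_j^2$ omitted from the exponent.

The first three derivatives of $\rho_j^2$ in $Y_{jk}$ are $2\rho_jg_k/\sqrt N$, $2g_k^2/N$ and 0. Hence
$$|\partial_{jk}^3F|\le C\theta^2N^{-3/2}\langle1+|\rho_j|^3\rangle\le C\theta^2N^{-3/2}\langle1+|\rho_j|^3\rangle_j .$$
The second inequality is Chebyshev's association inequality, since $e^{-\theta\rho_j^2}$ decreases in $|\rho_j|$.

The weights in $\langle\cdot\rangle_j$ are independent of row $j$. So, with $Y_{jk}$ held at a value $t$, the right side has expectation at most $C\theta^2N^{-3/2}(1+|t|^3)$. By Taylor's formula, replacing one entry by a Gaussian one changes $\mathbb EF$ by at most $C\theta^2N^{-3/2}$. All replacements together change it by $O(N^{5/6})$. Thus $\mathbb EM=o(N)$ for the original entries.

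*Concentration.* Let $M_{-j}$ be the minimum over the net with $\rho_j^2$ omitted. Then $0\le M-M_{-j}\le\rho_j^2$, where $\rho_j$ is evaluated at a minimizer that does not depend on row $j$. The martingale differences obtained by revealing the rows in turn therefore have bounded fourth moments. Burkholder's inequality gives $\mathbb E|M-\mathbb EM|^4\le CN^2$, and so $\mathbb P(M>\varepsilon^2N)=O(N^{-2})$. □

**Lemma 6.4.** *Let $\{i\},P,Q$ be a fixed partition of $\{1,\dots,N\}$ with $\big||P|-pN\big|\le N^{2/3}$. Let $Y$ be a $|P|\times N$ matrix of i.i.d. entries with a fixed bounded law of mean 0 and variance 1. With probability $1-O(N^{-2})$, uniformly over such partitions, the following hold.*

*(i) If $p<p_*$, then $\sum_{k\in Q}\max\{-(aYH)_k,0\}\ge cN|a|_2$ for all $a$.*

*(ii) If $p>p_*$, then $|YHw-b\mathbf 1|_2\ge c\sqrt N|w|_2$ for all $b\in\mathbb R$ and all $w$ with $w_P=0$ and $w_Q\ge0$.*

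**Proof.** We argue along an arbitrary sequence of partitions, which gives the uniformity.

*Step 1: two norm inequalities of Kashin type.* Consider an $n\times k$ matrix of i.i.d. bounded standardized entries, with $k/n$ bounded away from 1 from below, that is $k\le(1-c)n$. Its least singular value exceeds $c\sqrt n$ with probability at least $1-2e^{-cn}$ (Rudelson and Vershynin (2009), Theorem 1.1). Also, such a matrix with both dimensions at most $N$ has norm at most $C\sqrt N$, except with exponentially small probability. For small fixed $\delta$, these bounds survive a union over all sets of $l=\lfloor\delta N\rfloor$ indices. Finally, deleting the $l$ coordinates of largest absolute value from a vector $w$ leaves a vector of Euclidean norm at most $|w|_1/\sqrt l$.

If $p<1/2$, apply the singular value bound to all matrices obtained from the columns of $Y$ in $Q$ by deleting $l$ of them. This gives
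$$|(aY)_Q|_1\ge cN|a|_2\quad\text{for all }a. \tag{6.4}$$

For any $p$, form $Y'$ from the differences of $\lfloor|P|/2\rfloor$ disjoint pairs of rows of $Y$, divided by $\sqrt2$. Then $|Y'x|_2\le|Yx-b\mathbf 1|_2$ for all $x$ and $b$. Moreover $|Y'x|_2\ge c\sqrt N|x|_2$ for all $x$ with at most $l$ nonzero entries. Both $w$ and $Hw$ are within Euclidean distance $C|w|_1/\sqrt N$ of the vector that keeps only the $l$ largest coordinates of $w$. Therefore
$$\sqrt N|w|_2\le C\big(|w|_1+|YHw-b\mathbf 1|_2\big)\quad\text{for all }w,b. \tag{6.5}$$

*Step 2: Gaussian moments.* Write $q=1-p$, $\Phi=\Phi(\vartheta)$ and $\chi=q(1+\Phi)$. Then $p-q\Phi=1-\chi$, and $\chi-1$ has the sign of $p_*-p$. Since $\varphi(\vartheta)=\vartheta$,
$$\mathbb E(Z+\vartheta)_+=\vartheta(1+\Phi),\qquad\mathbb E\,Z(Z+\vartheta)_+=\Phi,\qquad\mathbb E(Z+\vartheta)_+^2=\Phi+\vartheta^2(1+\Phi).$$
If $f$ consists of independent copies of $(Z+\vartheta)_+$ on $Q$ and vanishes elsewhere, then in probability
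$$\mathbf 1^\top f/N\to\vartheta\chi,\qquad|Hf|_2^2/N\to\Lambda:=q\Phi+\vartheta^2\chi(1-\chi).$$

Below we check (6.3) with unbounded vectors and strict inequalities between limits. Truncation changes these limits by amounts that vanish as $L\to\infty$. We can therefore fix $L$ large enough for the inequalities to persist.

*Step 3: proof of (i).* Here $\chi>1$, so $\Lambda<q\Phi$ and $p<q\Phi$. Take $f_k=(h_k+\vartheta)_+$ on $Q$, truncated to $[1/L,L]$, together with $g=Hf$ and $x=0$. Before truncation, the two sides of (6.3) divided by $N$ tend to $q\Phi$ and $\sqrt{p\Lambda}<q\Phi$. Lemma 6.3 thus gives a vector $f$, supported on $Q$, with
$$1/L\le f_k\le L\ \text{ on }Q,\qquad|YHf|_2\le\varepsilon N.$$

Next take $g_k=h_k+\delta'$ on $Q$, truncated to $[-L,L]$, where $\delta'>0$ satisfies $p(1+\delta'^2)<q$. The limits are now $q$ and $\sqrt{pq(1+\delta'^2)}<q$. Lemma 6.3 gives a vector $g$, supported on $Q$, with
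$$|g|_\infty\le L,\qquad\mathbf 1^\top g\ge q\delta'N/2,\qquad|Yg|_2\le\varepsilon N.$$

Let $|a|_2=1$. Write $v=aYH=aY-\mu\mathbf 1^\top$, where $\mu$ is the mean coordinate of $aY$, and set $n_-=\sum_{k\in Q}\max\{-v_k,0\}$. From $|vf|\le\varepsilon N$ we obtain $|v_Q|_1\le C(n_-+\varepsilon N)$. From $vg=aYg-\mu\mathbf 1^\top g$ we obtain $N|\mu|\le C(|v_Q|_1+\varepsilon N)$. Since $p_*<1/2$, (6.4) applies and
$$cN\le|(aY)_Q|_1\le|v_Q|_1+N|\mu|\le C(n_-+\varepsilon N).$$
Taking $\varepsilon$ small proves (i).

*Step 4: proof of (ii).* Here $\chi<1$ and $\Lambda=p-(1-\chi)(1-\vartheta^2\chi)<p$. Set $c_0=\vartheta(1-\chi)/2$. We apply Lemma 6.3 to $Y^\top$, with
$$\mathcal K=\{g\in[-L,L]^P:\mathbf 1^\top g=0\},\qquad\mathcal K'=\{x\in[-L,L]^N:(Hx)_k\ge c_0\text{ on }Q\}.$$

Take for $g$ the centered version of $h/\sqrt p$. Take $x=h'+Hf$, where $f_k=(\vartheta-h'_k)_+$ on $Q$ and $f=0$ elsewhere. In these formulas $h$ and $h'$ are truncated symmetrically to make $g$ and $x$ bounded. Before truncation, for $k\in Q$,
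$$(Hx)_k=\max\{h'_k,\vartheta\}-\vartheta\chi+o_P(1)\ge2c_0+o_P(1),$$
with an error that does not depend on $k$. The two sides of (6.3) divided by $N$ tend to $\sqrt p$ and $\sqrt\Lambda<\sqrt p$. So there is $(g,x)\in\mathcal K\times\mathcal K'$ with $|Y^\top g-\sqrt Nx|_2\le\varepsilon N$.

For a unit vector $w$ as in (ii),
$$L\sqrt N\,|YHw-b\mathbf 1|_2\ge g^\top YHw\ge\sqrt N(Hx)^\top w-\varepsilon N\ge\sqrt N\big(c_0(|w|_1-1)-2L\big)-\varepsilon N .$$
Thus $|w|_1\le C(|YHw-b\mathbf 1|_2+\varepsilon\sqrt N+1)$. Insert this in (6.5) and take $\varepsilon$ small. □

**Proof of Theorem 4.2.** *Linearization.* Let $\xi_{jk}=A_{jk}U_{jk}/\mathbb E[A_{jk}U_{jk}]-1$, including $j=k$. Since $B\mathbf 1=\beta\mathbf 1$ and $JH=0$,
$$NB/\beta=J+D^{-1}(\xi-D')H.$$
Here $D$ and $D'$ are diagonal, with $D_{jj}=N^{-1}\sum_{l\ne j}(1+\xi_{jl})$ and $D'_{jj}=1+\xi_{jj}$. With probability $1-O(N^{-2})$ we have $\|\xi\|\le C\sqrt N$ and, by Hoeffding's inequality, $\|D-I\|\le C\sqrt{\log N/N}$. The same holds for $G$, with a matrix $\xi'$.

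Write $(\eta\beta\xi+\gamma\xi')/(\eta\beta+\gamma)=\sigma X$, where $X$ has i.i.d. bounded standardized entries. We have $\sigma>0$ because $p<1$. Then $\|X\|\le C\sqrt N$ and
$$\|B-\beta J/N\|+\|G-\gamma J/N\|\le\frac C{\sqrt N},\qquad\|NW-J-\sigma XH\|\le C\sqrt{\log N}. \tag{6.6}$$

For a given $i$, the set $P$ depends only on row $i$ of $A$. Conditionally on that row, Lemma 6.4 applies to the matrix $Y$ formed by the rows of $X$ indexed by $P$. By a union bound, (6.6), the bound on $|P|$ and the conclusion of Lemma 6.4 hold for all $i$ with probability $1-O(1/N)$. We work on this event, with $N$ large.

*Proof of (i).* Suppose that $u\ne B_i$ is feasible in (3.1) and $u\mathbf 1\ge\beta$. Let $m$ be the positive multiple of $(B_i-u)(I-B)^{-1}$ with $|m|_2=1$. The constraints imply
$$m\mathbf 1\le0,\qquad m_i=(mB)_i,\qquad-(mG)_k/\eta\le m_k\le(mB)_k\quad(k\in Q). \tag{6.7}$$
In particular $(mW)_k\ge0$ on $Q$.

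By (6.6), $mW$ is within Euclidean distance $C/\sqrt N$ of the nonpositive constant vector $(m\mathbf 1/N)\mathbf 1^\top$. As $|Q|\ge cN$, this forces $|m\mathbf 1|\le C$. Hence $|mB|_2+|mG|_2\le C/\sqrt N$. By (6.7), the part of $m$ outside $P$ then has Euclidean norm at most $C/\sqrt N$. Using (6.6) again,
$$\big|NmW-(m\mathbf 1)\mathbf 1^\top-\sigma m_PYH\big|_2\le C\sqrt{\log N}.$$
The vector $NmW-(m\mathbf 1)\mathbf 1^\top$ is nonnegative on $Q$. So
$$\sum_{k\in Q}\max\{-(m_PYH)_k,0\}\le C\sqrt{N\log N}.$$
Since $|m_P|_2\ge1/2$, this contradicts Lemma 6.4(i).

*Proof of (ii).* We claim that for each $i$ there is $m$ with $m\mathbf 1<0$ such that both $m(B-I)$ and $m(\eta I+G)$ are positive on $Q$ and vanish at $i$.

Suppose not. Motzkin's theorem of the alternative gives $(w,\lambda,b)\ne0$ with $w_P=\lambda_P=0$, with $w_Q,\lambda_Q,b\ge0$, and with
$$(B-I)w+(\eta I+G)\lambda=b\mathbf 1 .$$
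Necessarily $(w,\lambda)\ne0$, and we normalize $|w|_2+|\lambda|_2=1$.

By (6.6), the vector $d=\eta\lambda-w=b\mathbf 1-Bw-G\lambda$ is within distance $C/\sqrt N$ of a constant vector. It vanishes on $P$ and $|P|\ge cN$. Hence $|d|_2\le C/\sqrt N$, and so $|w|_2\ge c$. Substituting $\lambda=(w+d)/\eta$ gives
$$(\beta+\gamma/\eta)Ww=b\mathbf 1-d-Gd/\eta.$$
Here $d_P=0$, and $Gd$ is within distance $C/N$ of a constant vector. Therefore $(Ww)_P$ is within distance $C/N$ of a constant vector. By (6.6), $YHw$ is within distance $C\sqrt{\log N}$ of a constant vector. This contradicts Lemma 6.4(ii) and proves the claim.

For the vector $m$ of the claim, $m(B-I)\mathbf 1=-(1-\beta)m\mathbf 1>0$. Rescale $m$ so that this sum is 1, and let $m(B-I)$ be row $i$ of a matrix $E$. Row $i$ of $-E\Pi$ is then $m(\eta I+G)$. For small $\delta>0$, the matrices
$$B'=B+\delta E,\qquad G'=G-\delta E\Pi$$
have zero diagonals and positive off-diagonal entries. Their row sums are $\beta+\delta<1$ and $\gamma-\delta\pi$. Finally $(I-B')\Pi=\eta I+G'$. □

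**Proof of Proposition 4.2.** By symmetry the diagonal of $\Pi$ is constant, so $\Theta_0=(0,\Pi-\Pi_{11}I,\Pi_{11})$ is admissible. Up to fixed effects its residuals are $\nu_t=(I-B)^{-1}\epsilon_t$, whose coordinates have a common variance.

The estimator constrains the sample means of $z_{kt}\nu_{it}$ for $k\ne i$, and of $N^{-1/2}\sum_iz_{it}\nu_{it}$, after demeaning and standardization. Multiplied by $\sqrt T/\widehat{\mathcal Q}(\Theta_0)^{1/2}$, these converge jointly to a centered Gaussian vector with unit variances. Meanwhile $\sqrt Tr$ converges to the $1-\alpha_0$ quantile of the largest absolute value among equally many independent standard normal variables. By Šidák's (1967) inequality, $(\Theta_0,\widehat{\mathcal Q}(\Theta_0)^{1/2})$ is feasible with limiting probability at least $1-\alpha_0$.

On this event any minimizer $\widetilde\Theta$ satisfies
$$\sum_{i\ne j}\hat\sigma_{y,j}|\widetilde B_{ij}|+c\,\widehat{\mathcal Q}(\widetilde\Theta)^{1/2}\le c\,\widehat{\mathcal Q}(\Theta_0)^{1/2}+O_P(r).$$
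So $\widetilde B$ and $\widehat{\mathcal Q}(\widetilde\Theta)$, and hence $\widetilde\Theta$, are bounded in probability.

The function $\widehat{\mathcal Q}^{1/2}$ is convex. At $\Theta_0$ its derivatives in $G'$ and $\eta'$ are $o_P(1)$. Its derivative in $B'_{ij}$ is at most $(1+o_P(1))\hat\sigma_{y,j}/N$ in absolute value, by the Cauchy–Schwarz inequality and the equality of the residual variances. Bounding $\widehat{\mathcal Q}(\widetilde\Theta)^{1/2}$ below by the tangent plane at $\Theta_0$ gives
$$\big(1-c/N-o_P(1)\big)\sum_{i\ne j}\hat\sigma_{y,j}|\widetilde B_{ij}|\le o_P(1).$$
Since $c<N$, the result follows. □
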